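# When EVs Move the Price: The Optimal Competitive Ratio for Online Fleet Charging with Dissatisfaction

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study online charging of a fleet of electric vehicles (EVs) whose total load determines the real-time price. Future supply curves, arrivals and departures are unknown. The objective is the supply cost plus a linear dissatisfaction of at most $\alpha$ per undelivered unit. For every family of nondecreasing supply curves with price floor $p_{\min}>0$, we determine the exact optimal competitive ratio in the worst case over fleet sizes. A deterministic decentralized bidding algorithm attains it under arbitrary rate limits. No centralized randomized algorithm does better, even with a perfect forecast of the supply curves. For price impact of degree $k$, with no price cap below $\alpha$, the ratio is asymptotic to $(\alpha/(2p_{\min}))^{(k+1)/(k+2)}$ as $\alpha/p_{\min}\to\infty$. The square-root law for a price-taking EV is the case $k=0$, and linear price impact changes the exponent to $2/3$. For these families and a common $\alpha$, declared departure times restore the square-root law if there are no rate limits, but give no worst-case improvement if there are.

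## I. Introduction

Real-time pricing is meant to steer many flexible loads at once, and if it succeeds, those loads move the price. Yi, Lin and Chen [1] solved the online charging problem for one EV that takes prices as given and suffers dissatisfaction $\alpha$ per undelivered unit. Their optimal competitive ratio is at most $\sqrt{\alpha/p_{\min}}$ and is unaffected by the charging rate limit. They left open what happens when a large number of EVs influence the price together.

This question has a difficulty that is absent for one EV. Besides deciding whether to wait for a better price, the fleet must share a limited amount of cheap energy without knowing which EVs will leave first.

We answer the question for arbitrary convex supply costs. Write $\kappa=\alpha/p_{\min}$. Our contributions are as follows.

▷ In Secs. III and IV, we formulate the fleet problem and summarize any family of supply curves by one function, its *benchmark price*.

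▷ In Sec. V-A, we derive from this function an algorithm in which each EV bids using only its own state, and a single price clears each slot. We prove that it has the optimal competitive ratio in the worst case over fleet sizes (Theorems 7 and 8). This is our main result. For price impact of degree $k$ and prices in $[p_{\min},p_{\max}]$, the ratio is $s^{k+1}$, where
$$s^{k+1}p_{\min}=\int_0^1\min\left\{p_{\max},\ \alpha-(\alpha-p_{\min})e^{-\xi/s}\right\}d\xi. \tag{1}$$
Setting $k=0$ recovers the ratio of [1]. For uncapped prices and at most $N$ EVs, we show that the optimal ratio has order $\min\{\sqrt{N^k\kappa},\ \kappa^{(k+1)/(k+2)}\}$.

▷ In Sec. V-B, we determine the value of declared departure times. For degree $k$, $p_{\max}\ge\alpha$ and a common $\alpha$, the optimal ratios have the following asymptotics as $\kappa\to\infty$.

| | No rate limits | Rate limits |
|---|---|---|
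| Departures unknown | $(\kappa/2)^{(k+1)/(k+2)}$ | $(\kappa/2)^{(k+1)/(k+2)}$ |
| Departures declared | $(\kappa/2)^{1/2}$ | $(\kappa/2)^{(k+1)/(k+2)}$ |

Thus rate limits, which cost nothing in [1], can cost a fleet a polynomial factor.

Proofs not given in the text are in the Appendix.

## II. Related Work

The closest work is [1]. It belongs to the literature on one-way trading [2] and $k$-search [3], which has been extended to concave revenues [4] and to convex costs with switching penalties [5]. These models have a single inventory, so no sharing decision arises.

Sharing is central to online matching [6]. Ma and Simchi-Levi [7] obtain tight ratios for matching with a known set of prices. Sun et al. [8] and Lin et al. [9] treat multiple inventories with concave revenues and rate limits. Nonlinear returns or costs attached to the offline resources are studied in [10]–[12]. All of these works maximize revenue or welfare. In our problem, securing a fraction $\gamma<1$ of the optimal welfare implies only the cost ratio $\gamma+(1-\gamma)\kappa$. This is linear in $\kappa$, so it does not yield the sublinear ratios above.

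For EV fleets, Tang, Bi and Zhang [13] give a constant competitive ratio when the cost function is fixed and deadlines are declared and mandatory. Hirth [14] examines price feedback numerically. We are not aware of an earlier tight bound for cost-plus-dissatisfaction with aggregate price impact.

We borrow several ideas. Averaging reservation-price policies comes from [2], and random bid prices appear in [7]. Describing a family of cost functions through a worst case on one resource follows Roughgarden [15]. Our first lower bound adds supply curves to the triangular instance of [6]. The lower bound for declared departures adapts the recursive interval construction of Feng, Tang, Wang and Wu [16], which we realize through rate limits.

## III. Fleet Charging Problem Formulation

A *supply curve* is a nondecreasing function $p:(0,\infty)\to(0,\infty]$ that is finite near $0$. The value $p(\ell)$ is the marginal price at fleet load $\ell$, and an infinite value models a hard capacity. With $|\cdot|$ denoting length, its cost, supply and producer surplus are
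$$C(L)=\int_0^Lp(\ell)\,d\ell,\qquad S(\lambda)=|\{\ell:p(\ell)\le\lambda\}|,$$
$$R(\lambda)=\int_0^\infty[\lambda-p(\ell)]^+d\ell=\sup_{L\ge0}\{\lambda L-C(L)\}. \tag{2}$$
A subscript on $p$ carries over to $C$, $S$ and $R$.

The curve $p_t$ of slot $t\in[T]$ belongs to a known nonempty family $\mathcal P$. We write $m=p_{\min}=\inf_{p\in\mathcal P,\,\ell>0}p(\ell)$ and assume $m>0$.

EV $i$ has demand $c_i>0$ and dissatisfaction coefficient $\alpha_i\in(m,\alpha]$. Its rate limit $r_i(t)\ge0$ is zero when it is absent. Let $c=\sum_ic_i$. The fleet charging problem is
$$FEVC:\quad\min\ \sum_{t}C_t\Big(\sum_iv_i(t)\Big)+\sum_i\alpha_i\Big(c_i-\sum_tv_i(t)\Big)$$
$$\text{s.t.}\quad\sum_tv_i(t)\le c_i,\qquad 0\le v_i(t)\le r_i(t).$$

An online algorithm learns $(c_i,\alpha_i)$ when EV $i$ arrives, and learns $p_t$ and all $r_i(t)$ at slot $t$. It then chooses the $v_i(t)$ irrevocably. Let $\eta$ be its objective value and $OPT$ the offline optimum. Its competitive ratio is the supremum of $\mathbb E[\eta]/OPT$ over all inputs. Unless stated otherwise, this includes all $T$ and all fleet sizes.

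**Remark:** The model of [1] has one EV and constant curves. We interpret $C_t$ as the cost of supplying the fleet, but it can also be an aggregator's bill whenever that bill is convex in the load. We assume that EVs follow the prescribed algorithm and do not study strategic behavior.

## IV. The Offline Benchmark

Offline, $FEVC$ is a convex program. Our analysis needs only to compare the offline cost of a slot with the price that clears that slot online.

**Definition 1.** For a target ratio $\pi\ge1$, the *benchmark price* of $\mathcal P$ is
$$\psi_\pi(\lambda)=\inf_{p\in\mathcal P,\ L>0}\frac{R(\lambda)+\pi C(L)}{L},\qquad\lambda\in\mathbb R. \tag{3}$$

This function is nondecreasing, possibly infinite, and equal to $\pi m$ for $\lambda\le m$. If a slot clears at price $\lambda$, then the producer surplus plus $\pi$ times the offline cost is at least $\psi_\pi(\lambda)$ per unit of offline load.

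For real $k\ge0$ and $p_{\max}\in(m,\infty]$, let $\mathcal P_k$ consist of the curves with values in $[m,p_{\max}]$ such that
$$p(a\ell)-m\le a^k\,(p(\ell)-m)\qquad\text{for all }a\ge1,\ \ell>0.$$
We call this *price impact of degree $k$*. The family contains every polynomial of degree at most $k$ with nonnegative coefficients and constant term at least $m$, truncated at $p_{\max}$. The curves in $\mathcal P_0$ are constant. Let $\mathcal P_{\rm all}$ be the family of all curves with values in $[m,\infty]$.

**Lemma 2.** *For $\mathcal P_k$, with $s=\pi^{1/(k+1)}$,*
$$\psi_\pi(\lambda)=\begin{cases}\pi m+s(\lambda-m),&m\le\lambda\le p_{\max},\\ \infty,&\lambda>p_{\max}.\end{cases}$$
*For $k>0$ and any $a>0$, the same holds for the family consisting of the single curve $\min\{p_{\max},m+a\ell^k\}$. For $\mathcal P_{\rm all}$, the formula holds with $s=1$ and $p_{\max}=\infty$.*

## V. Optimal Online Algorithms

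We first solve the problem as formulated in Sec. III, and then let EVs declare their departure times.

### A. Without Declared Departures

*1) Optimal Online Algorithm for $FEVC$:* Each EV simulates a continuum of copies of itself, each with a fixed bid, and charges the average of what the copies receive. The bids are distributed as follows.

**Definition 3.** Let $\Psi=\min\{\psi_\pi,\pi\alpha\}$, and let $\nu$ be the measure on $[m,\alpha)$ with $\nu([m,u])=\Psi(u+)-\pi m$. Put
$$F(u)=\int_{[m,u]}\frac{d\nu(\lambda)}{\alpha-\lambda},\qquad m\le u<\alpha.$$
The *bid distribution* $\mu_\alpha$ has distribution function $\min\{1,F\}$ on $[m,\alpha)$ and places any remaining mass at $\alpha$. Its mean is denoted by $b_\alpha(\pi)$.

By construction,
$$(\alpha-u)\,d\mu_\alpha(u)\le d\nu(u)\quad\text{on }[m,\alpha). \tag{4}$$
EV $i$ uses $\mu_{\alpha_i}$, defined with $\alpha_i$ in place of $\alpha$. The optimal ratio will be determined by the mean bid.

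**Lemma 4.** *(i) There is a unique $\pi^*\ge1$ such that*
$$b_\alpha(\pi^*)=\pi^*m. \tag{5}$$
*(ii) If $\pi\ge1$ and $0\le\beta<b_\alpha(\pi)-\pi m$, then some $y\in(m,\alpha)$ satisfies $\psi_\pi(y)<\pi\alpha$ and*
$$y-\int_0^1\psi_\pi\Big(\alpha-\frac{\alpha-y}{x}\Big)dx>\beta.$$
*(iii) For every $\alpha'\in(m,\alpha]$, we have $b_{\alpha'}(\pi^*)\le\pi^*m$.*

---

**Algorithm 1** Online algorithm $BID(\pi)$.

EV $i$ stores the charge $z_i(u)$ of its copy with bid $u\in[m,\alpha_i]$, initially zero. In slot $t$:

1. Copy $u$ of EV $i$ requests $a_i(u)=\min\{r_i(t),\,c_i-z_i(u)\}$.
2. EV $i$ submits the demand curve $\lambda\mapsto\int_{u\ge\lambda}a_i(u)\,d\mu_{\alpha_i}(u)$. Let $Q_t$ be the sum of these curves.
3. Set $P_t=\inf\{\lambda\ge m:Q_t(\lambda)\le S_t(\lambda)\}$ and $L_t=\min\{Q_t(P_t),S_t(P_t)\}$.
4. Copies bidding above $P_t$ receive their requests, and copies bidding below receive nothing. Copies bidding exactly $P_t$ receive their requests if $Q_t(P_t)\le S_t(P_t)$. Otherwise the slot is *rationed*, and they receive a common fraction of their requests, chosen to make the total load $L_t$.
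5. EV $i$ updates $z_i$ and sets $v_i(t)$ to the $\mu_{\alpha_i}$-average of the amounts its copies received.

---

Each copy follows a feasible schedule, so the average is feasible. The state is finite, because $z_i$ is a step function whose breakpoints are past clearing prices.

Let $q_t=\psi_\pi(P_t+)$ if slot $t$ is rationed, and $q_t=\psi_\pi(P_t)$ otherwise. The analysis consists of one inequality per slot and one per EV.

**Lemma 5.** *Step 4 is well defined, the total load is $L_t$, and $q_t<\infty$. For every $L\ge0$,*
$$C_t(L_t)-P_tL_t+q_tL\le\pi C_t(L).$$

**Lemma 6.** *Let $v_i^*$ be any feasible schedule for EV $i$, with shortfall $\delta_i^*=c_i-\sum_tv_i^*(t)$. Then*
$$\sum_tP_tv_i(t)+\alpha_i\Big(c_i-\sum_tv_i(t)\Big)\le\sum_tq_tv_i^*(t)+\pi\alpha_i\delta_i^*+\big(b_{\alpha_i}(\pi)-\pi m\big)c_i.$$

**Theorem 7.** *For every family $\mathcal P$ and every $\pi\ge1$, algorithm $BID(\pi)$ satisfies*
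$$\eta\le\pi\,OPT+\sum_i\big(b_{\alpha_i}(\pi)-\pi m\big)c_i.$$
*In particular, $BID(\pi^*)$ is $\pi^*$-competitive.*

*Proof:* Take an optimal schedule with loads $L_t^*$. Sum Lemma 6 over $i$ and add $\sum_t(C_t(L_t)-P_tL_t)$ to both sides. This gives
$$\eta\le\sum_t\big(C_t(L_t)-P_tL_t+q_tL_t^*\big)+\pi\sum_i\alpha_i\delta_i^*+\sum_i\big(b_{\alpha_i}(\pi)-\pi m\big)c_i.$$
By Lemma 5, the first two sums total at most $\pi\,OPT$. The last claim follows from Lemma 4(iii). ∎

The next theorem shows that both the ratio and every positive additive term in Theorem 7 are best possible.

**Theorem 8.** *Let $\mathcal P$ be any family, $\pi\ge1$, and $0\le\beta<b_\alpha(\pi)-\pi m$. No online algorithm guarantees $\mathbb E[\eta]\le\pi\,OPT+\beta c$. This holds even if the algorithm is centralized, is randomized and knows all supply curves in advance, and the EVs arrive together with $c_i=1$, $\alpha_i=\alpha$ and rate limit $1$. Hence the optimal competitive ratio for $FEVC$ is exactly $\pi^*$.*

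*2) Polynomial Price Impact:* Define
$$\rho(s)=\int_0^1(1-e^{-\xi/s})\,d\xi=1-s(1-e^{-1/s}).$$

**Theorem 9.** *For $\mathcal P_k$, we have $\pi^*=s^{k+1}$, where $s\ge1$ is the unique solution of (1). If $p_{\max}\ge\alpha$, this equation reads*
$$s^{k+1}-1=(\kappa-1)\rho(s), \tag{6}$$
*and $\pi^*\sim(\kappa/2)^{(k+1)/(k+2)}$ as $\kappa\to\infty$ with $k$ fixed. For $\mathcal P_{\rm all}$, we have $\pi^*=1+(\kappa-1)/e$.*

For $k=0$, equation (1) rearranges to (12) of [1] when the cap is active, and to (13) of [1] otherwise. Let $\pi_0$ denote the ratio for $k=0$ and $p_{\max}\ge\alpha$.

For $k>0$, Lemma 2 shows that a single curve, repeated in every slot, is as hard as all of $\mathcal P_k$. Once departures are unknown, uncertainty about these curves adds nothing to the worst case.

Reusing the price-taking rule is costly. The algorithm $ALG(\pi_0)$ of [1] never charges at a price above $\alpha/\pi_0=\Theta(m\sqrt\kappa)$, and any such ceiling forces a large ratio.

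**Proposition 10.** *Let $k>0$, $p_{\max}=\infty$ and $\bar u>m$. An algorithm for $\mathcal P_k$ whose load never exceeds $S_t(\bar u)$ has competitive ratio at least $\frac\kappa6(m/\bar u)^{1/(k+1)}$.*

Under linear price impact, keeping the ceiling $\alpha/\pi_0$ therefore gives ratio $\Omega(\kappa^{3/4})$, while the optimum is $\Theta(\kappa^{2/3})$.

*3) Fleets of Bounded Size:* The full effect of price impact, up to a constant factor, appears with only about $\kappa^{1/(k+2)}$ EVs.

**Theorem 11.** *Let $p_{\max}=\infty$ and $\kappa\ge2$. For $\mathcal P_k$ and a known bound $N$ on the number of EVs, the optimal competitive ratio is*
$$\Theta\Big(\min\big\{\sqrt{N^k\kappa},\ \kappa^{(k+1)/(k+2)}\big\}\Big),$$
*with constants depending only on $k$.*

### B. With Declared Departures

Now each EV stays for an interval of slots and announces its departure time on arrival. Supply curves are still revealed online. Throughout this subsection, $\alpha_i=\alpha$.

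*1) Without Charging Rate Limits:* In this case the fleet can be served in order of departure, and it does as well as one EV.

**Theorem 12.** *With declared departures and no rate limits, there is a $\pi_0$-competitive algorithm for every family $\mathcal P$. This is optimal if $\mathcal P$ contains all constant curves with values in $[m,\alpha]$.*

*2) With Charging Rate Limits:* A short period of cheap supply can fill an EV with a small demand while barely helping one with a large demand. The order of departures then no longer identifies the EVs at risk.

**Theorem 13.** *Suppose $\mathcal P$ is closed under the rescalings $p(\ell)\mapsto p(a\ell)$, $a>0$, and contains a curve that is everywhere at least $\alpha$. With declared departures and rate limits, the optimal competitive ratio is still $\pi^*$. This holds even if all EVs arrive together and have rate limit $1$, with demands allowed to differ.*

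The hypotheses of both theorems hold for $\mathcal P_{\rm all}$, and for $\mathcal P_k$ when $p_{\max}\ge\alpha$. The rate limits in Theorem 8 are redundant, since they equal the demands. Together these facts give the table in Sec. I.

## VI. Numerical Evaluation

The following optimal ratios are computed from Theorem 9 with $p_{\max}\ge\alpha$. They are worst-case values, and we make no claim about performance on price traces.

| $\kappa$ | $k=0$ (as in [1]) | $k=1$ | $k=2$ | $\mathcal P_{\rm all}$ |
|---|---|---|---|---|
| 10 | 2.55 | 3.13 | 3.42 | 4.31 |
| 100 | 7.40 | 13.4 | 17.8 | 37.4 |
| 1000 | 22.7 | 61.9 | 101 | 369 |

Price impact also raises the bids. For $\kappa=100$, the highest bid of $BID(\pi^*)$ is about $13.5\,p_{\min}$ for $k=0$ and $24.7\,p_{\min}$ for $k=1$.

## VII. Conclusion

We determined the optimal competitive ratio for charging a fleet with linear dissatisfaction, for any family of convex supply costs with a positive price floor. The ratio solves the scalar equation (5) and is attained by decentralized bidding.

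Two questions remain open. For a fixed number of EVs, Theorem 11 gives only the order of the ratio. Also, the instances behind Theorem 13 use widely different charging durations, so declared departures may help when these durations are comparable.

## VIII. Appendix

Throughout, $H(L)=C(L)-mL$. This function is convex and $H(0)=0$. For a curve in $\mathcal P_k$, integration gives $H(aL)\le a^{k+1}H(L)$ for $a\ge1$.

### A. Proof of Lemma 2

*Proof:* Using load $sL$ in (2),
$$R(\lambda)\ge(\lambda-m)sL-H(sL)\ge(\lambda-m)sL-\pi H(L).$$
Hence $\psi_\pi(\lambda)\ge\pi m+s(\lambda-m)$.

Let $m<\lambda\le p_{\max}$. For $k=0$, the constant curve $\lambda$ gives equality. For $k>0$, take the stated single curve and choose $L$ with $a(sL)^k=\lambda-m$. Both inequalities above are then equalities. For $\lambda>p_{\max}$, every curve has $R(\lambda)=\infty$.

For $\mathcal P_{\rm all}$, the bound $R(\lambda)\ge\lambda L-C(L)$ gives $\psi_\pi(\lambda)\ge\lambda+(\pi-1)m$. For $\lambda\ge m$, equality is attained with $L=1$ by the curve equal to $m$ on $(0,1]$ and infinite afterwards. ∎

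### B. Proof of Lemma 4

*Proof:* Definitions 1 and 3 make sense for all $\pi>0$. For $y\in[m,\alpha)$, put
$$B_\alpha(y)=y-\int_0^1\Psi\Big(\alpha-\frac{\alpha-y}{x}\Big)dx.$$
We have $\Psi(\lambda)=\pi m+\nu([m,\lambda))$ for all but countably many $\lambda<\alpha$. The set of $x\in(0,1)$ with $\alpha-(\alpha-y)/x>u$ has length $[y-u]^+/(\alpha-u)$. By Fubini's theorem,
$$B_\alpha(y)=y-\pi m-\int\frac{[y-u]^+}{\alpha-u}\,d\nu(u)=(1-\pi)m+\int_m^y(1-F(u))\,du.$$
Thus $B_\alpha$ is continuous. Since $F$ is nondecreasing,
$$\sup_yB_\alpha(y)=(1-\pi)m+\int_m^\alpha[1-F(u)]^+du=b_\alpha(\pi)-\pi m. \tag{7}$$

(i) For fixed $\lambda$, the value $\Psi(\lambda)$ is an infimum of affine functions of $\pi$, each with slope at least $m$. So (7) is finite, convex and strictly decreasing in $\pi\in(0,\infty)$, and in particular continuous. Since $m\le b_\alpha\le\alpha$, it is nonnegative at $\pi=1$ and nonpositive at $\pi=\kappa$. It therefore has a unique zero, which lies in $[1,\kappa]$.

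(ii) By (7), some $y$ has $B_\alpha(y)>\beta$. Also $B_\alpha(m)=(1-\pi)m\le0$, so $y>m$. Let $u_0=\sup\{\lambda:\psi_\pi(\lambda)<\pi\alpha\}\ge m$. If $y<u_0$, then $\Psi=\psi_\pi$ on $(-\infty,y]$ and we are done.

Otherwise put $w=(\alpha-y)/(\alpha-u_0)\in(0,1]$. Splitting the integral at $x=w$ gives
$$B_\alpha(y)=wB_\alpha(u_0)+(1-w)(1-\pi)\alpha.$$
Hence $B_\alpha(u_0)>\beta$ and $u_0>m$. By continuity, we may replace $y$ with a point slightly below $u_0$.

(iii) Suppose $b_{\alpha'}(\pi^*)>\pi^*m$. Apply (ii) with $\alpha'$, $\pi=\pi^*$ and $\beta=0$ to obtain $y$. For $x\le1$,
$$\alpha-\frac{\alpha-y}{x}\le\alpha'-\frac{\alpha'-y}{x}.$$
Monotonicity of $\psi_{\pi^*}$ then gives $B_\alpha(y)>0$, contradicting (5) and (7). ∎

### C. Proof of Lemma 5

*Proof:* Write $P=P_t$. The demand $Q_t$ is finite, nonincreasing, left-continuous and zero above $\alpha$. The supply $S_t$ is nondecreasing, right-continuous and zero below $m$. Thus $P$ is finite, and
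$$Q_t(P+)\le S_t(P),\qquad S_t(P-)\le Q_t(P).$$
The first inequality gives $Q_t(P+)\le L_t\le Q_t(P)$. So step 4 is well defined and produces load $L_t$.

The second gives $S_t(P-)\le L_t\le S_t(P)$. Hence $p_t\le P$ on $(0,L_t)$ and $p_t\ge P$ on $(L_t,\infty)$, which implies
$$R_t(P)=PL_t-C_t(L_t)<\infty.$$
It remains to show that $q_tL\le R_t(P)+\pi C_t(L)$ for $L>0$. This also proves $q_t<\infty$, since $C_t$ is finite near zero.

If the slot is not rationed, the inequality follows from (3). If it is rationed, then $S_t(P)<\infty$, so $p_t(\ell_0)>P$ for some $\ell_0$. For $P<\lambda<p_t(\ell_0)$, we have $R_t(\lambda)\le R_t(P)+(\lambda-P)\ell_0$. Apply (3) at $\lambda$ and let $\lambda\downarrow P$. ∎

### D. Proof of Lemma 6

*Proof:* Let $\nu_i$ be the measure of Definition 3 for $\alpha_i$. Put $A_t=(P_t,\infty)$ if slot $t$ is rationed, and $A_t=[P_t,\infty)$ otherwise. The definitions of $\nu_i$ and $q_t$ give
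$$\nu_i([m,\alpha_i))\le\pi(\alpha_i-m),\qquad\nu_i([m,\alpha_i)\setminus A_t)\le q_t-\pi m. \tag{8}$$

Let $z(u)$ be the final charge of copy $u$. This copy receives its full request whenever $u\in A_t$, so
$$z(u)\ge\min\Big\{c_i,\sum_{t:\,u\in A_t}r_i(t)\Big\}\ge\sum_{t:\,u\in A_t}v_i^*(t).$$
Consequently,
$$c_i-z(u)\le\delta_i^*+\sum_{t:\,u\notin A_t}v_i^*(t). \tag{9}$$

The copy charges only when $P_t\le u$. Its payment plus dissatisfaction is therefore at most
$$uz(u)+\alpha_i(c_i-z(u))=uc_i+(\alpha_i-u)(c_i-z(u)).$$
Average over $\mu_{\alpha_i}$ and apply (4), (9) and (8) in turn. The left side of the lemma is at most
$$\begin{aligned}
&b_{\alpha_i}(\pi)c_i+\int(c_i-z(u))\,d\nu_i(u)\\
&\qquad\le b_{\alpha_i}(\pi)c_i+\pi(\alpha_i-m)\delta_i^*+\sum_t(q_t-\pi m)v_i^*(t).
\end{aligned}$$
Since $\delta_i^*+\sum_tv_i^*(t)=c_i$, this equals the right side of the lemma. ∎

### E. Proof of Theorem 8

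*Proof:* **Parameters.** Take $y$ from Lemma 4(ii). For an integer $M\ge2$, put
$$x_j=(1-1/M)^{j-1},\qquad\lambda_j=\alpha-\frac{\alpha-y}{x_j}.$$
Let $n$ be the first index with $\lambda_n\le m$. Put $d_j=x_j-x_{j+1}=x_j/M$ for $j<n$, and $d_n=x_n$.

The integrand in Lemma 4(ii) is monotone, lies in $[\pi m,\pi\alpha]$, and is constant on $(0,x_n]$. So $\sum_jd_j\psi_\pi(\lambda_j)$ exceeds its integral by at most $\pi\alpha/M$. Fix $M$ large enough that
$$y-\sum_{j=1}^nd_j\psi_\pi(\lambda_j)>\beta. \tag{10}$$
By (3), there are curves $p_j\in\mathcal P$ and loads $\ell_j>0$ with
$$\Gamma:=y-\sum_{j=1}^nd_j\,\frac{R_j(\lambda_j)+\pi C_j(\ell_j)}{\ell_j}>\beta. \tag{11}$$

**Instance.** Take $c$ EVs with unit demand, where $c$ is a multiple of $M^{n-1}$. Phase $j\in[n]$ consists of $T_j=\lceil d_jc/\ell_j\rceil$ slots with curve $p_j$. During this phase $x_jc$ EVs are present. At its end, a uniformly random subset of $d_jc$ of them leaves. The sequence of curves is deterministic.

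**Offline cost.** Charge each EV evenly during its last phase. The load per slot in phase $j$ is at most $\ell_j$, so $OPT\le\sum_jT_jC_j(\ell_j)$.

**Online cost.** Let $W_j$ be the energy delivered in phase $j$. Let $Z_j$ be the total charge held at the end of that phase by the EVs present during it. Departures are independent of the earlier decisions, so
$$Z_1=W_1,\qquad\mathbb EZ_{j+1}=\frac{x_{j+1}}{x_j}\,\mathbb EZ_j+\mathbb EW_{j+1},\qquad Z_n\le x_nc. \tag{12}$$
Dividing by $x_{j+1}$ and telescoping gives $\sum_j\mathbb EW_j/x_j\le c$. Equivalently,
$$\sum_j(\alpha-\lambda_j)\,\mathbb EW_j\le(\alpha-y)c. \tag{13}$$
By (2), $C_j(L)\ge\lambda_jL-R_j(\lambda_j)$ for all $L$. Therefore
$$\mathbb E\eta\ge\alpha c-\sum_j(\alpha-\lambda_j)\,\mathbb EW_j-\sum_jT_jR_j(\lambda_j)\ge yc-\sum_jT_jR_j(\lambda_j).$$

Combining the two bounds,
$$\mathbb E[\eta-\pi\,OPT]\ge\Gamma c-\sum_j\big(R_j(\lambda_j)+\pi C_j(\ell_j)\big).$$
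The last sum is finite and independent of $c$. For large $c$, the right side exceeds $\beta c$, so some realization of the departures violates the guarantee.

Finally, for $1\le\pi<\pi^*$ we have $b_\alpha(\pi)>\pi m$, since (7) is strictly decreasing. Taking $\beta=0$ shows that no ratio below $\pi^*$ is possible. ∎

### F. Proof of Theorem 9

*Proof:* By Lemma 2 and $s\le\pi$, we have $\Psi(u)=\pi m+s(u-m)$ for $m\le u<\min\{p_{\max},\alpha\}$. On this interval,
$$F(u)=s\ln\frac{\alpha-m}{\alpha-u}.$$
If $p_{\max}<\alpha$, then
$$\nu(\{p_{\max}\})=\pi(\alpha-m)-s(p_{\max}-m)\ge\alpha-p_{\max},$$
so $F(p_{\max})\ge1$. In all cases, $\mu_\alpha$ is the law of $\min\{p_{\max},\alpha-(\alpha-m)e^{-\xi/s}\}$ for $\xi$ uniform on $[0,1]$. Thus (5) becomes (1).

If $p_{\max}\ge\alpha$, the mean bid is $m+(\alpha-m)\rho(s)$, which gives (6). As $\kappa\to\infty$, equation (6) forces $s\to\infty$. Since $\rho(s)\sim1/(2s)$, we obtain $s^{k+2}\sim\kappa/2$.

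For $\mathcal P_{\rm all}$, the same computation with $s=1$ gives mean bid $m+(\alpha-m)/e$. ∎

### G. Proof of Proposition 10

*Proof:* Take $N$ EVs with unit demand, unit rate limit and coefficient $\alpha$. Slot 1 has curve $m+(\bar u-m)(2\ell/N)^k$, so the algorithm delivers at most $N/2$ in it. Then $\delta N$ uniformly random EVs leave, and slot 2 has constant price $m$. We have
$$\mathbb E\eta\ge\alpha\delta N/2,\qquad OPT\le mN+\bar u\,\delta N(2\delta)^k.$$
Let $N\to\infty$ and $\delta\to\frac12(m/\bar u)^{1/(k+1)}$. The bound on $OPT/N$ tends to $3m/2$, and the claim follows. ∎

### H. Proof of Theorem 12

We prove this before Theorem 11, which uses inequality (14) below.

*Proof:* **Upper bound.** Fix $s>0$, and let $\mu$ be the law of $\alpha-(\alpha-m)e^{-\xi/s}$ for $\xi$ uniform on $[0,1]$. Its mean is $m+(\alpha-m)\rho(s)$, and its density is at most $s/(\alpha-u)$.

For each $u$, simulate a copy of the whole fleet. In slot $t$, this copy delivers as much as it can, up to $S_t(u)$ units, serving the earliest departures first. The algorithm outputs the $\mu$-average of these schedules.

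Copy $u$ maximizes the delivered energy $z(u)$ among schedules with loads at most $S_t(u)$. This follows from the classical exchange argument [17], which we recall. Take a maximum schedule and its first disagreement with the copy, ordered by slot and then by service order. The EV $i$ concerned receives less than in the copy. Raise its charge to the copy's amount, using idle supply or charge taken from EVs later in the order. If $i$ now exceeds its demand, remove the excess from its later slots and use it, as far as needed, to compensate those EVs. They are still present in those slots. The total does not decrease, and repeating this step yields the copy's schedule.

Let an optimal schedule for $FEVC$ have loads $L_t^*$ and total shortfall $\delta^*$. Scaling it down in each slot to load at most $S_t(u)$ shows that
$$c-z(u)\le\delta^*+\sum_t[L_t^*-S_t(u)]^+.$$
Copy $u$ has objective value at most $uc+(\alpha-u)(c-z(u))$. Moreover, $\int_m^\infty[L-S_t(u)]^+du=H_t(L)$. By convexity of the objective,
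$$\begin{aligned}
\eta-mc&\le(\alpha-m)\rho(s)c+s\Big((\alpha-m)\delta^*+\sum_tH_t(L_t^*)\Big)\\
&=(\alpha-m)\rho(s)c+s\,(OPT-mc).
\end{aligned} \tag{14}$$
For $s=\pi_0$, equation (6) gives $(\alpha-m)\rho(s)=(s-1)m$. Hence $\eta\le\pi_0\,OPT$.

**Lower bound.** Let $1\le\pi<\pi_0$. Take the parameters in (10), with $\beta=0$, for the family of constant curves in $[m,\alpha]$. For this family, $\psi_\pi(\lambda_j)=\pi\max\{\lambda_j,m\}$.

One EV with unit demand declares a stay of $n$ slots. Draw $J$ with $\Pr(J=j)=d_j$, so that $\Pr(J\ge j)=x_j$. The price in slot $j$ is $\max\{\lambda_j,m\}$ for $j\le J$, and $\alpha$ afterwards. By (10), $\pi\,\mathbb E\,OPT<y$.

Let $v_j$ be the algorithm's expected charge in slot $j$ on the input $J=n$. Then $\sum_jv_j\le1$, and
$$\mathbb E\eta\ge\alpha-\sum_jx_j(\alpha-\lambda_j)v_j\ge y.$$
So the algorithm is not $\pi$-competitive. ∎

### I. Proof of Theorem 11

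*Proof:* **Upper bound.** Theorem 9 gives $O(\kappa^{(k+1)/(k+2)})$. For the other term, let each EV run the algorithm of Appendix H alone, with its own coefficient $\alpha_i$ and the private curve $p_t(N\ell)$. Make this curve infinite beyond $r_i(t)$, and skip slots with $r_i(t)=0$. With one EV, that algorithm needs no departure information.

The private cost of charging $v\le r_i(t)$ is $C_t(Nv)/N$. By convexity, the sum of the private costs is at least the true cost. For an optimal fleet schedule $v^*$, the growth bound and superadditivity of $H_t$ give
$$\sum_i\frac{H_t(Nv_i^*(t))}{N}\le N^k\sum_iH_t(v_i^*(t))\le N^kH_t(L_t^*).$$
Summing (14) over the EVs and using $\rho(s)\le1/(2s)$,
$$\eta\le mc+\frac{\alpha c}{2s}+sN^k(OPT-mc).$$
Take $s=\sqrt{\kappa/N^k}$. Since $mc\le OPT$, we get $\eta\le(1+\sqrt{N^k\kappa})\,OPT$.

**Lower bound.** First suppose $N^{k+2}\le\kappa-1$. Put
$$q=\sqrt{\frac{N^{k+2}}{\kappa-1}},\qquad h=\frac{q(\alpha-m)}{N}=m\sqrt{N^k(\kappa-1)}.$$
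Take $N$ EVs with unit demand, unit rate limit and coefficient $\alpha$. Slot 1 has curve $m+h(2\ell/N)^k$. With probability $q$, one uniformly random EV then leaves. Slot 2 has constant price $m$.

Each unit not delivered in slot 1 costs at least $m+h$ in expectation. Hence
$$\mathbb E\eta\ge(m+h)N-R_1(m+h)\ge hN/2.$$
Charging only the departing EV in slot 1 gives
$$\mathbb E\,OPT\le mN+qh(2/N)^k=(1+2^k)mN.$$
The ratio is therefore $\Omega(\sqrt{N^k\kappa})$. For larger $N$, using only $\lfloor(\kappa-1)^{1/(k+2)}\rfloor$ EVs gives $\Omega(\kappa^{(k+1)/(k+2)})$. ∎

### J. Proof of Theorem 13

*Proof:* Theorem 7 gives the upper bound. For the lower bound, let $1\le\pi<\pi^*$ and take the parameters of Appendix E with $\beta=0$. Thus $\Gamma>0$ in (11).

**Fleet.** Consider a complete ordered $M$-ary tree with levels $1,\dots,n$. Number its $G=M^{n-1}$ leaves from left to right, and let $K$ be a large integer. Leaf $g$ represents a group of $K^{G-g}$ EVs, each with demand $K^g$ and rate limit $1$. Every group has demand $K^G$, so $c=GK^G$.

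For a node $w$, let $g(w)$ be the last leaf in its subtree. Assign to $w$ a block of $\tau_w=K^{g(w)}$ slots, and arrange the blocks in preorder. All EVs arrive at the start, and group $g$ leaves at the end of the block of leaf $g$. These times are deterministic and are declared.

**Supply.** Every internal node independently marks one uniformly random child. A node is *dead* if it or one of its ancestors is marked, and *live* otherwise. The groups below the live nodes of level $j$ have total demand $x_jc$. Blocks of dead nodes use a curve that is everywhere at least $\alpha$.

Assign to each live internal node the groups below its marked child, and to each live leaf its own group. Every group is assigned exactly once. Let $e_w$ be the demand assigned to $w$. Over the live nodes of level $j$, these demands sum to $d_jc$.

The block of a live node $w$ at level $j$ uses the curve $p_j(a_w\ell)$, where $a_w=\tau_w\ell_j/e_w$. This curve has cost $C_j(a_wL)/a_w$ and surplus $R_j(\lambda)/a_w$. Since all groups have equal demand, it does not depend on which child $w$ marks.

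**Offline cost.** Charge each group evenly in the block of the node $w$ to which it is assigned. The group is present throughout that block. Its rate limits are respected because $K^g\le\tau_w$. The block costs $e_wC_j(\ell_j)/\ell_j$, so
$$OPT\le c\sum_jd_j\,\frac{C_j(\ell_j)}{\ell_j}.$$

**Online cost.** During the block of $w$, all groups to the left of its subtree have departed. By the rate limits, the groups to its right receive at most
$$\tau_w\sum_{g>g(w)}K^{G-g}\le c/K.$$
The tree has at most $2G$ nodes, so deliveries of this kind total at most $2Gc/K$.

Let $W_j$ be the energy delivered in blocks of live level-$j$ nodes to groups in their own subtrees. Let $Z_j$ be the sum, over live level-$j$ nodes $w$, of the energy received by the groups below $w$ during the blocks of $w$ and its ancestors.

The mark of $w$ affects only blocks that come after the block of $w$. It is therefore independent of whether $w$ is live and of all decisions up to the end of that block. So an expected fraction $1-1/M$ of the energy counted at $w$ belongs to its live children. This proves (12), and hence (13), for the present $W_j$ and $Z_j$.

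In a dead block, energy costs at least $\alpha$ per unit, so charging there cannot reduce the objective. In a live block of level $j$, apply (2) at $\lambda_j$. The surplus over the block of $w$ is $e_wR_j(\lambda_j)/\ell_j$. Together with (13), this gives
$$\mathbb E\eta\ge yc-c\sum_jd_j\,\frac{R_j(\lambda_j)}{\ell_j}-(\alpha-\lambda_n)\frac{2Gc}{K}.$$
Therefore
$$\mathbb E[\eta-\pi\,OPT]\ge c\Big(\Gamma-\frac{2G(\alpha-\lambda_n)}{K}\Big),$$
which is positive for large $K$. No online algorithm is $\pi$-competitive. ∎
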